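# The Critical Dwell Time of Fast-Sampled Switched Linear Systems with a Common Control Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study switched linear plants controlled through a zero-order hold from periodic samples of the quantized state and the mode. The plant is assumed to have a common control Lyapunov norm. Known conditions ask for a plant-dependent number of sampling periods between switches. We show that, for a small sampling period $T_s$ and a fixed, sufficiently accurate memoryless quantizer, the dwell time
$$T_s+(1+o(1))\frac{T_s}{\log_2(1/T_s)}$$
suffices for every such plant. The state converges exponentially to a neighborhood of the origin proportional to the dead zone of the quantizer. For a scalar plant with three modes, no deterministic controller with the same sampler and hold can improve either term. Under fast sampling and bounded gain, we also characterize the stabilizable plants for every ratio of dwell time to sampling period. Above ratio one, the sampled mode is as useful as the instantaneous mode. At or below ratio one, it is of no use.

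## 1. Introduction

This paper deals with a switched linear plant in a loop with a sampler, a memoryless quantizer, and a zero-order hold. The controller learns the quantized state and the active mode once every $T_s$ time units. After a switch, it therefore applies an input meant for the wrong mode. We ask: *How many sampling periods must separate two switches for stabilization to be possible? Does this number depend on the plant?*

The closest work is that of Wakaiki and Yamamoto [1, 2]. They compare the decay rate $C_P$ of a common Lyapunov function with its growth rate $D_P$ under mode mismatch. This gives a condition on the total mismatch time, and from it a sufficient dwell time of $\lceil 1+D_P/C_P\rceil$ sampling periods, which is 84 in the example of [1]. They also observe that a dwell time of one period allows the mismatch to last almost all the time.

The coding schemes of Liberzon [3] and Yang and Liberzon [4] require a large average dwell time. Berger and Jungers [5] allow any positive average dwell time when there is a common control Lyapunov function, but their sampling period is a small, plant-dependent fraction of it. Conditions for asynchronous switching, such as those in [6], likewise weigh growth against decay. For controllable modes, fast pole placement can outweigh switching and detection delays [7, 8]. That approach uses the state continuously, with gains that grow as the dwell time shrinks.

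We show that the dependence on the plant can be removed. Let the plant have a common control Lyapunov norm, and let $T_d$ denote the dwell time.

1. If $2^nT_s$ is below a constant of the plant, then $T_d=(1+1/n)T_s$ suffices (Theorem 4.2). The quantizer, the overshoot bound, and the decay rate do not depend on $n$ or $T_s$. The input gain is at most of order $2^n$.
2. For one scalar plant, both occurrences of $2^n$ are necessary up to polynomial factors (Theorem 5.3). The worst-case critical dwell time is thus $T_s+(1+o(1))T_s/\log_2(1/T_s)$. The second term has the same order for a class of plants that includes the example of [1] (Theorem 5.4).
3. With bounded gain and $T_s\to0$, a ratio $T_d/T_s\le1$ can be tolerated exactly when the plant can be stabilized without the mode (Corollary 5.2).
4. For small $T_s$, a memoryless controller tolerates every fixed ratio above two (Theorem 4.3). For control-affine nonlinear plants with a smooth common control Lyapunov function, every fixed ratio above one gives practical stabilization on compact sets (Theorem 4.4).

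There are two difficulties. First, no bound on the total mismatch time works for all plants (Remark 5.6). We use instead the fact that a wrong input enters through the input matrix of the new mode, so it can be overpowered while that mode is still active. Sign feedback against such matched disturbances is classical [9].

Second, the hold lets the corrective input spill into the next mode, which then needs a larger correction. This escalation ends because consecutive switches drift through the sampling interval. Its size is governed by binomial coefficients, which is the source of the logarithm.

Polyhedral Lyapunov functions and their link to Euler discretizations are taken from Blanchini and coauthors [10, 11]. The construction of a norm from a controller with memory is a variant of that in [12]. The lower bounds follow the adversarial style of the impossibility theorems surveyed by Guo [13].

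Section 2 sets up the problem. Section 3 derives a Lyapunov inequality from a weighted mismatch time, and Section 4 turns it into dwell-time conditions. Section 5 proves the converse results. An example and conclusions follow in Sections 6 and 7.

**Notation.** The Euclidean, sum, and maximum norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$. The function $\operatorname{sgn}$ acts componentwise, with $\operatorname{sgn}0=0$. The length of $I\subset\mathbb R$ is $|I|$, and $[t]^-$ is the largest multiple of $T_s$ not exceeding $t$. The letter $C$ denotes positive constants that depend only on the plant and on fixed design parameters.

## 2. Sampled-Data Switched Systems with Quantization

### 2.1 Switched systems

The plant is
$$\dot x=A_\sigma x+B_\sigma u,\qquad x(t)\in\mathbb R^d,\quad u(t)\in\mathbb R^m. \tag{1}$$
The switching signal $\sigma$ takes values in a finite set $\mathcal P$ and is piecewise constant and right-continuous. It has *dwell time* $T_d$ if any two of its switching times are at least $T_d$ apart.

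**Assumption 2.1.** There are a norm $W$ and numbers $h_0>0$ and $\lambda_0\in(0,1/h_0)$ such that, for every $x\in\mathbb R^d$ and $p\in\mathcal P$, some $v\in\mathbb R^m$ satisfies
$$W\big(x+h_0(A_px+B_pv)\big)\le(1-\lambda_0h_0)W(x). \tag{2}$$

We call $W$ a *common control Lyapunov norm*. The modes need not be controllable.

### 2.2 Quantized sampled-data system

A *sampled-data controller* applies $u(t)=u_k$ on $[kT_s,(k+1)T_s)$, where $u_k$ is any deterministic function of the samples $(x(jT_s),\sigma(jT_s))$, $0\le j\le k$.

**Definition 2.2.** Let $M\ge1$ and $\lambda>0$. A controller is *$(M,\lambda)$-stabilizing for dwell time $T_d$* if
$$\|x(t)\|\le Me^{-\lambda t}\|x(0)\|\qquad(t\ge0)$$
for all $x(0)$ and all $\sigma$ with dwell time $T_d$. It has *gain $U$* if also $\|u(t)\|\le Ue^{-\lambda t}\|x(0)\|$. For fixed $(M,\lambda)$, the *critical dwell time* $T_d^*(T_s)$ is the infimum of those $T_d$ for which an $(M,\lambda)$-stabilizing sampled-data controller exists.

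Our lower bounds allow the controller to use exact samples. The controllers of Section 4 see the state only through a memoryless quantizer $Q$. For linear plants we require
$$\|Q(x)-x\|\le\varepsilon\|x\|+\Delta\qquad(x\in\mathbb R^d). \tag{3}$$

**Remark 2.3.** **(a)** Suppose that matrices $A_p+B_pK_p$ share a quadratic Lyapunov function $x^\top Px$. Then Assumption 2.1 holds with $W(x)=(x^\top Px)^{1/2}$, $v=K_px$, and small $h_0$. Section 5.1 shows that the assumption is equivalent to bounded-gain stabilizability under arbitrary switching with perfect information.

**(b)** A logarithmic quantizer such as that in [1] satisfies (3). Its density determines $\varepsilon$, and its dead zone determines $\Delta\ge0$.

**(c)** Unlike [1], we allow the first switch at any positive time, so the class of signals is invariant under time shifts. This strengthens the results of Section 4 and is used in Section 5.

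## 3. Stabilization with Limited Information

In this section Assumption 2.1 holds, and we fix $0<\lambda<\lambda_1<\lambda_0$.

### 3.1 A polyhedral Lyapunov function

The controller does not know how long a mismatch has lasted, so it will overcompensate. We first build a Lyapunov function for which this does no harm. For a norm $V(x)=\max_{\xi\in F}\xi^\top x$ with $F$ finite, write
$$F(x)=\{\xi\in F:\ \xi^\top x=V(x)\}.$$

**Lemma 3.1.** *There are such a norm $V$, numbers $L>0$ and $\varepsilon_1\in(0,1/2)$, and maps $s_p:\mathbb R^d\to\{-1,0,1\}^m$ with the following properties.*

*(a) For every $x$ and $p$, there is $v_p(x)$ with $\|v_p(x)\|_\infty\le L\|x\|$ and*
$$V\big(x+h_0(A_px+B_pv_p(x))\big)\le(1-\lambda_1h_0)V(x).$$

*(b) If $q\ne0$, $\|y-q\|\le\varepsilon_1\|q\|$, and $\xi\in F(y)$, then*
$$\xi^\top B_ps_p(q)=-\|B_p^\top\xi\|_1\qquad(p\in\mathcal P).$$

*Proof.* Pick $\lambda'\in(\lambda_1,\lambda_0)$. A polyhedral norm close enough to $W$ satisfies (2) with $\lambda'$ in place of $\lambda_0$. Let $K$ be its unit ball, and put
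$$Z=\sum_{p\in\mathcal P}B_p[-1,1]^m.$$
Choose $\theta>0$ so that $\theta(A_p+\lambda_1I)Z\subset(\lambda'-\lambda_1)K$ for all $p$. Let $V$ be the norm whose unit ball is the polytope $K'=K+\theta Z$.

To prove (a), let $x=y+\theta z$ with $y\in K$ and $z\in Z$. Let $v$ be the input that (2) provides for $y$. Then
$$x+h_0(A_px+B_pv)=\big[y+h_0(A_py+B_pv)\big]+h_0\theta(A_p+\lambda_1I)z+(1-\lambda_1h_0)\theta z.$$
The first two terms lie in $(1-\lambda'h_0)K$ and $(\lambda'-\lambda_1)h_0K$. Hence the sum lies in $(1-\lambda_1h_0)K'$. Fix such an input at each vertex of $K'$. Convex combinations give uniformly bounded inputs on all of $K'$, and scaling gives (a).

To prove (b), let $V(x)=1$ and fix a decomposition
$$x=y+\theta\sum_pB_pw_p,\qquad y\in K,\quad w_p\in[-1,1]^m.$$
For each $\xi\in F(x)$, the point $x$ maximizes $\xi^\top(\cdot)$ over $K'$. So $w_p$ maximizes $\xi^\top B_p(\cdot)$ over the cube, and
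$$\xi^\top B_p\operatorname{sgn}w_p=\|B_p^\top\xi\|_1\qquad(\xi\in F(x)).$$
Assign the vectors $-\operatorname{sgn}w_p$ to $x$ and to its positive multiples.

Since $F$ is finite, every $x\neq0$ has an open neighborhood $N_x$ on which $F(\cdot)\subset F(x)$. These neighborhoods cover the compact set $\{1/2\le\|x\|\le3/2\}$. By the Lebesgue number lemma, there is $\varepsilon_1\in(0,1/2)$ such that the closed $\varepsilon_1$-ball about any unit vector $q$ lies in some $N_x$. Let $s_p(q)$ be the vector assigned to that $x$. Extend $s_p$ to be constant on rays, and set $s_p(0)=0$. ∎

We record a consequence of (a). If $\tau_p\ge0$ and $\tau=\sum_p\tau_p\le h_0$, then
$$V\Big(x+\sum_p\tau_p\big(A_px+B_pv_p(x)\big)\Big)\le(1-\lambda_1\tau)V(x). \tag{4}$$
Indeed, the argument of $V$ is a convex combination of $x$ and the vectors in (a), with weights $1-\tau/h_0$ and $\tau_p/h_0$.

### 3.2 Stability analysis with weighted mismatch time

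We count the mismatch separately for each mode and weight it by the input amplitude.

**Definition 3.2.** For an interval $I$, let $I_p=\{t\in I:\sigma(t)=p\}$. Split $I_p$ into the matched part $I_p^+$, where $\sigma([t]^-)=p$, and the mismatched part $I_p^-$. The *balance* of a function $g\ge0$ in mode $p$ is
$$\beta_p(I,g)=\int_{I_p^+}g\,dt-\int_{I_p^-}g\,dt.$$

Gronwall's inequality gives a constant $C_1$ such that
$$\|x(t)-x(t_0)\|\le C_1\int_{t_0}^t\big(\|x(t_0)\|+\|u(s)\|_\infty\big)ds\qquad(0\le t-t_0\le1). \tag{5}$$

**Lemma 3.3.** *There is $c_0\in(0,1]$ with the following property. Let $I=[t_0,t_1)$ and $x_0=x(t_0)\ne0$. Suppose that, on $I$,*
$$u(t)=g(t)\,s_{\sigma([t]^-)}(q(t)),\qquad\|q(t)-x_0\|\le\frac{\varepsilon_1}{4}\|x_0\|,$$
*where $g\ge0$ and $q$ are piecewise constant. Suppose also that*
$$\int_I(\|x_0\|+g)\,dt\le c_0\|x_0\|, \tag{6}$$
$$\beta_p(I,g)\ge L\|x_0\|\,|I_p|\qquad(p\in\mathcal P). \tag{7}$$
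*Then $V(x(t_1))\le e^{-\lambda|I|}V(x_0)$.*

*Proof.* Take $c_0\le\min\{1,h_0\}$ with $C_1c_0\le\varepsilon_1/4$. By (6) and (5), we have $|I|\le c_0$ and $\|x(t)-x_0\|\le C_1c_0\|x_0\|$ on $[t_0,t_1]$. In particular,
$$\|x(t_1)-q(t)\|\le\frac{\varepsilon_1}{2}\|x_0\|\le\varepsilon_1\|q(t)\|\qquad(t\in I).$$

Pick $\xi\in F(x(t_1))$. On $I_p^+$, Lemma 3.1(b) gives $\xi^\top B_pu=-g\|B_p^\top\xi\|_1$. On $I_p^-$, we have $\xi^\top B_pu\le g\|B_p^\top\xi\|_1$. Thus (7) yields
$$\int_{I_p}\xi^\top B_pu\,dt\le-L\|x_0\|\,|I_p|\,\|B_p^\top\xi\|_1\le|I_p|\,\xi^\top B_pv_p(x_0).$$
Integrating (1) and replacing $A_\sigma x(t)$ by $A_\sigma x_0$, we obtain
$$V(x(t_1))=\xi^\top x(t_1)\le\xi^\top\Big(x_0+\sum_p|I_p|\big(A_px_0+B_pv_p(x_0)\big)\Big)+Cc_0|I|\,V(x_0).$$
By (4), the right side is at most $\big(1-(\lambda_1-Cc_0)|I|\big)V(x_0)$. It remains to require $Cc_0\le\lambda_1-\lambda$. ∎

## 4. Reduction to a Dwell-Time Condition

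### 4.1 A controller with a counter

Fix an integer $n\ge1$. The controller counts consecutive changes of the sampled mode:
$$j_0=0,\qquad j_k=\begin{cases}j_{k-1}+1&\text{if }\sigma(kT_s)\ne\sigma((k-1)T_s),\\0&\text{otherwise.}\end{cases}$$
The times $kT_s$ with $j_k=0$ divide the time axis into half-open intervals, which we call *epochs*. Define weights by
$$\gamma_0=1,\qquad j(\gamma_j-1)=(n-j+1)(\gamma_{j-1}+1)\qquad(1\le j\le n), \tag{8}$$
and put $\gamma(t)=\gamma_{j_k}$ on $[kT_s,(k+1)T_s)$. All weights are at least one.

**Lemma 4.1.** *If $\sigma$ has dwell time $(1+1/n)T_s$, then $j_k\le n$ for all $k$, and every epoch $I$ satisfies*
$$\beta_p(I,\gamma)\ge|I_p|\quad(p\in\mathcal P),\qquad T_s\le|I|\le\int_I\gamma\,dt\le7\cdot2^nT_s.$$

*Proof.* Each interval $((k-1)T_s,kT_s]$ contains at most one switch, and it contains one exactly when $j_k>0$. Shift time so that the epoch starts at $0$. If the counter reaches $j$ in this epoch, there are switches $t_i\in((i-1)T_s,iT_s]$ for $1\le i\le j$. The dwell time gives
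$$t_i>(i-1)(1+1/n)T_s. \tag{9}$$
Since $t_j\le jT_s$, it follows that $j\le n$.

Let $J$ be the last value of the counter in the epoch, and put $t_{J+1}=(J+1)T_s$. Because $J\le n$, (9) also holds for $i=J+1$ with $\ge$ in place of $>$.

On $[0,t_1)$ the modes match and $\gamma=1$. For $1\le i\le J$, the mode is constant on $[t_i,t_{i+1})$. This interval consists of a mismatched part $[t_i,iT_s)$ with weight $\gamma_{i-1}$ and a matched part $[iT_s,t_{i+1})$ with weight $\gamma_i$. By (9), their lengths $a_i$ and $b_i$ satisfy
$$a_i\le\frac{n-i+1}{n}T_s,\qquad b_i\ge\frac inT_s.$$
Hence (8) gives $b_i(\gamma_i-1)\ge a_i(\gamma_{i-1}+1)$, that is,
$$b_i\gamma_i-a_i\gamma_{i-1}\ge a_i+b_i.$$
Summing over the pieces on which $\sigma=p$ proves the balance inequality.

Finally, (8) can be rewritten as
$$\frac{\gamma_j}{\binom nj}=\frac{\gamma_{j-1}}{\binom n{j-1}}+\frac{n+1}{n}\binom{n-1}{j-1}^{-1}.$$
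The reciprocals in any row of Pascal's triangle sum to at most $3$. Therefore $\gamma_j\le7\binom nj$ and $\sum_j\gamma_j\le7\cdot2^n$. ∎

Our controller holds the quantized state from the start of the epoch and scales a relay by these weights:
$$u_k=2L\gamma_{j_k}\|q_k\|\,s_{\sigma(kT_s)}(q_k),\qquad q_k=Q\big(x((k-j_k)T_s)\big). \tag{10}$$

**Theorem 4.2.** *Let Assumption 2.1 hold and let $0<\lambda<\lambda_0$. There are $\varepsilon,c,M>0$, depending only on the plant and $\lambda$, with the following property. Let $n\ge1$ and $2^nT_s\le c$, and let $Q$ satisfy (3). Then, for every $x(0)$ and every $\sigma$ with dwell time $(1+1/n)T_s$, the controller (10) achieves*
$$\|x(t)\|\le M\big(e^{-\lambda t}\|x(0)\|+\Delta\big)\qquad(t\ge0) \tag{11}$$
*and $\|u(t)\|\le2^nM\big(e^{-\lambda t}\|x(0)\|+\Delta\big)$.*

*Proof.* Set $\varepsilon=\varepsilon_1/8$ and $c=c_0/(7+28L)$. Consider an epoch $I=[t_0,t_1)$, and put $x_0=x(t_0)$, $q=Q(x_0)$, and $g=2L\|q\|\gamma$. Since $\|q\|\le2\|x_0\|+\Delta$, Lemma 4.1 gives $|I|\le1$ and
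$$\int_I(\|x_0\|+g)\,dt\le7c\big(\|x_0\|+2L\|q\|\big). \tag{12}$$
By (5), $\|x(t)\|\le C(\|x_0\|+\Delta)$ on $[t_0,t_1]$.

Suppose that $\|x_0\|>\Delta/\varepsilon$. Then $\|q-x_0\|\le(\varepsilon_1/4)\|x_0\|$, so $\|x_0\|/2\le\|q\|\le2\|x_0\|$. Now (12) gives (6), and Lemma 4.1 gives (7). Hence Lemma 3.3 applies. If instead $\|x_0\|\le\Delta/\varepsilon$, then $V(x(t_1))\le C\Delta$. In both cases,
$$V(x(t_1))\le\max\{e^{-\lambda|I|}V(x_0),\,C\Delta\}. \tag{13}$$

By induction, $V(x(t))\le\max\{e^{-\lambda t}V(x(0)),C\Delta\}$ at the start of every epoch. The bound within an epoch then gives (11). The bound on $u$ follows from $\gamma_j\le7\cdot2^n$ after enlarging $M$. ∎

### 4.2 Memoryless controllers and nonlinear plants

The controller in [1] has no memory. The next result gives a plant-independent ratio for such controllers too.

**Theorem 4.3.** *Let Assumption 2.1 hold, $0<\lambda<\lambda_0$, and $\rho>2$. There are $\Gamma,\varepsilon,c,M>0$ such that, if $T_s\le c$ and $Q$ satisfies (3), the controller*
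$$u_k=\Gamma\|Q(x(kT_s))\|\;s_{\sigma(kT_s)}\big(Q(x(kT_s))\big)$$
*achieves (11) for every $x(0)$ and every $\sigma$ with dwell time $\rho T_s$.*

*Proof.* See Appendix A.1. ∎

Lemma 4.1 does not involve the plant, so it also applies to
$$\dot x=f_\sigma(x)+G_\sigma(x)u$$
with locally Lipschitz $f_p$ and $G_p$.

**Theorem 4.4.** *Let $\Phi:\mathbb R^d\to[0,\infty)$ be of class $C^2$ with compact sublevel sets, and let $0<r<R$. Suppose that, whenever $r\le\Phi(x)\le R$ and $p\in\mathcal P$,*
$$G_p(x)^\top\nabla\Phi(x)=0\quad\Longrightarrow\quad\nabla\Phi(x)^\top f_p(x)<0.$$
*Then there are $L,c,C,T>0$ with the following property. Let $\|Q(x)-x\|\le\Delta$ on $\{\Phi\le R\}$ and $4^nT_s+2^n\Delta\le c$. With $q_k$ as in (10), apply*
$$u_k=-L\gamma_{j_k}\operatorname{sgn}\big(G_{\sigma(kT_s)}(q_k)^\top\nabla\Phi(q_k)\big).$$
*If $\Phi(x(0))\le R$ and $\sigma$ has dwell time $(1+1/n)T_s$, then the solution exists for all $t\ge0$ and satisfies $\Phi(x(t))\le r+C2^nT_s$ for $t\ge T$.*

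*Proof.* See Appendix A.2. ∎

## 5. Necessity of the Dwell-Time Condition

### 5.1 The threshold of one sampling period

**Proposition 5.1.** *For every plant (1) and all $M,\lambda$, there is $c>0$ with the following property. Suppose that a sampled-data controller with gain $U$ is $(M,\lambda)$-stabilizing for dwell time $T_d$, and that $(T_s+T_d)(1+U)\le c$. Then Assumption 2.1 holds. If $T_d\le T_s$, it holds with $v$ independent of $p$.*

*Proof.* Let $\tau$ be the least positive multiple of $T_s$ with $\tau\ge T_d$. Then $\tau(1+U)\le c$, and we take $c<1$. Given modes $p_0,p_1,\dots$, let $\sigma=p_k$ on $[k\tau,(k+1)\tau)$. If $T_d\le T_s$, so that $\tau=T_s$, delay this signal by $\tau^2$ and use a fixed mode on $[0,\tau^2)$.

Let $x_k=x(k\tau)$, and let $v_k$ be the mean of $u$ on $[k\tau,(k+1)\tau)$. Put $\vartheta=e^{-\lambda\tau}$. If $\|x_0\|\le1$, then $\|A_px+B_pu\|\le C(M+U)\vartheta^k$ on that interval for every $p$. Hence, with $\eta=C(M+U)\tau^2$,
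$$x_{k+1}=x_k+\tau(A_{p_k}x_k+B_{p_k}v_k)+e_k,\qquad\|x_k\|\le M\vartheta^k,\quad\|e_k\|\le\eta\vartheta^k. \tag{14}$$
For fixed $x_0$, both $v_k$ and $e_k$ are functions of $p_0,\dots,p_k$. In the delayed case, $v_k$ is a function of $p_0,\dots,p_{k-1}$ only.

Let $K$ be the set of all $x_0\in\mathbb R^d$ for which there are functions $v_k,e_k$ with these dependencies such that (14) holds for every mode sequence. This set is convex, symmetric, and bounded, and it contains the Euclidean unit ball. Its gauge $W$ is therefore a norm with $W\le\|\cdot\|$.

If $x_0\in K$, shifting the index in (14) shows that $x_1\in\vartheta K$ for every $p_0$. Thus
$$W\big(x_0+\tau(A_{p_0}x_0+B_{p_0}v_0)\big)\le\vartheta+\eta\qquad\text{whenever }W(x_0)<1.$$
Since $\eta\le CMc\,\tau$ and $1-\vartheta\ge\lambda e^{-\lambda}\tau$, we have $\vartheta+\eta<1$ for small $c$. Scaling gives (2) with $h_0=\tau$ and any contraction factor in $(\vartheta+\eta,1)$. In the delayed case, $v_0$ does not depend on $p_0$. ∎

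Call the plant *stabilizable at ratio $\rho$* if there are $M,\lambda,U$ such that, for all small $T_s$, some sampled-data controller with gain $U$ is $(M,\lambda)$-stabilizing for dwell time $\rho T_s$.

**Corollary 5.2.** *For $\rho>1$, the plant (1) is stabilizable at ratio $\rho$ if and only if Assumption 2.1 holds. For $0<\rho\le1$, it is stabilizable at ratio $\rho$ if and only if Assumption 2.1 holds with $v$ independent of $p$.*

*Proof.* Necessity is Proposition 5.1. For $\rho>1$, sufficiency follows from Theorem 4.2 with $Q(x)=x$ and a fixed $n\ge1/(\rho-1)$.

For the remaining case, consider the input
$$u(t)=v_{\sigma(t)}\big(x([t]^-)\big). \tag{15}$$
By (4) and (5), it multiplies $V$ by at most $1-\lambda_1T_s+CT_s^2$ over each sampling interval, for every $\sigma$. If $v$ in (2) does not depend on $p$, the construction in Lemma 3.1(a) preserves this property. Then (15) is a sampled-data controller that ignores the mode. ∎

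The proof of the first assertion of Proposition 5.1 uses only causality. So Assumption 2.1 is necessary for bounded-gain exponential stabilization under arbitrary switching even when $x$ and $\sigma$ are observed continuously. By (15), it is then also sufficient. In this sense, above ratio one the sampled mode is as useful as the instantaneous mode.

### 5.2 The logarithmic term

We now drop the bound on the gain. The *phase* of a time in the $k$th sampling interval is the number $\varphi\in[0,1]$ for which it equals $(k+\varphi)T_s$. A switch at a positive phase does not affect $u_k$. We may therefore construct $\sigma$ interval by interval, choosing each switch after seeing $u_k$.

Consider the scalar plant with three modes
$$\dot x=x+u,\qquad\dot x=x-u,\qquad\dot x=-x/8. \tag{16}$$
It satisfies Assumption 2.1 with $W(x)=|x|$, $h_0=1$, and $\lambda_0=1/8$.

**Theorem 5.3.** *Let $T_s\le1$, $n\ge4$, and $\delta=1/(n(1+T_s))$. Suppose that a sampled-data controller keeps every trajectory of (16) bounded for every $\sigma$ with dwell time $(1+\delta)T_s$. Then:*

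*(a) for each $x(0)$, some such $\sigma$ produces an input with $|u_k|\ge2^n|x(0)|/(6n^2)$;*

*(b) $2^nT_s<18n^2$.*

*Proof.* Write $h=T_s$, $\omega=e^{-h/2}$, and $J=\lfloor n/2\rfloor$. The function
$$\psi(\varphi)=\frac{1-e^{-\varphi h}}{1-e^{-h}}$$
increases from $0$ to $1$ on $[0,1]$, and $\psi'\le1+h$. So the phases $\varphi_i=\psi^{-1}(i/n)$ satisfy $\varphi_0=0$ and $\varphi_{i+1}-\varphi_i\ge\delta$.

Let $x(0)\ne0$ and $\sigma(0)=3$. We build $\sigma$ in rounds and number the sampling intervals of each round from $1$.

*One round.* Let $t_0$ be the time at phase $\varphi_1$ of interval $1$. At $t_0$, switch from mode 3 to a mode $p\in\{1,2\}$ with $B_pu(t_0)x(t_0)\ge0$. Put
$$w(t)=e^{-(t-t_0)}x(t)/x(t_0).$$
In modes 1 and 2, we have $\dot w=e^{-(t-t_0)}B_\sigma u/x(t_0)$. Let $\omega+D_i$ be the value of $w$ at the end of interval $i$. Then $D_1\ge1-\omega\ge h/3$.

In interval $i$, where $2\le i\le J$, let $y$ be the amount by which $w$ would decrease over the interval without a switch. Up to phase $\varphi_i$, it decreases by exactly $(i/n)y$. There are three cases.

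- **Case A:** $(i/n)y\le D_{i-1}$. Switch to mode 3 at phase $\varphi_i$. At that time $w\ge\omega$.
- **Case B:** $(i/n)y>D_{i-1}$ and $i<J$. Exchange modes 1 and 2 at phase $\varphi_i$, and go on to interval $i+1$. Then
$$D_i=D_{i-1}+\Big(1-\frac{2i}n\Big)y\ge\frac{n-i}{i}D_{i-1}.$$
- **Case C:** $(i/n)y>D_{i-1}$ and $i=J$. Then $y>2D_{J-1}$, and
$$D_{J-1}\ge\frac h3\prod_{i=2}^{J-1}\frac{n-i}{i}=\frac{h}{3(n-1)}\cdot\frac Jn\binom nJ\ge\frac{2^nh}{9n^2}. \tag{17}$$
Here we used $J/n\ge1/3$ and $\binom nJ\ge2^n/(n+1)$. The action in this case is specified below.

*Between rounds.* Suppose that we enter mode 3 in interval $i\ge2$, at a phase in $[\varphi_i,1]$, with $|w|\ge\omega$. At least $h$ time units have passed since $t_0$, so $|x|\ge e^{h/2}|x(t_0)|$. Let interval $i+2$ be the first interval of the next round. The stay in mode 3 then lasts between $(1+\delta)h$ and $2h$. Hence the next round begins with $|x|\ge e^{h/4}|x(t_0)|$. All switches are at least $(1+\delta)h$ apart.

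*Proof of (a).* If Case C never occurred, $x$ would be unbounded. In the first round in which it occurs, $|x(t_0)|\ge e^{-1/8}|x(0)|$. Since $y\le h|u_k|/|x(t_0)|$, (17) gives
$$|u_k|\ge\frac{2e^{-1/8}\,2^n}{9n^2}|x(0)|\ge\frac{2^n}{6n^2}|x(0)|.$$

*Proof of (b).* Suppose that $2^nh\ge18n^2$. In Case C, (17) then gives $D_{J-1}\ge2$. Keep the current mode until the end of the interval, and enter mode 3 there. The held input overshoots:
$$w=\omega+D_{J-1}-y<\omega-2\le-\omega.$$
Thus every round ends with $|w|\ge\omega$, and $x$ is unbounded. This is a contradiction. ∎

A logarithmic term is also needed whenever an average of the modes has an uncontrollable positive eigenvalue and a rank condition holds.

**Theorem 5.4.** *Suppose that there are a set $\mathcal P_0\subset\mathcal P$, positive weights $\alpha_p$ $(p\in\mathcal P_0)$ with sum one, a unit vector $\zeta$, and $\nu>0$ such that*
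$$\zeta^\top\sum_{p\in\mathcal P_0}\alpha_pA_p=\nu\zeta^\top,\qquad\zeta^\top\sum_{p\in\mathcal P_0}\alpha_pB_p=0,\qquad\operatorname{span}\{B_p^\top\zeta:p\in\mathcal P_0\}=\mathbb R^m. \tag{18}$$
*Then there is $c>0$, depending only on the plant, with the following property. If $M\ge1$ and $MT_s\le c$, no sampled-data controller achieves $\sup_t\|x(t)\|\le M\|x(0)\|$ for all $x(0)$ and all $\sigma$ with dwell time*
$$\Big(1+\frac{c}{\log_2(1/T_s)}\Big)T_s.$$

*Proof.* Suppose that such a controller exists. Put $\delta=c/\log_2(1/T_s)$ and $\alpha=\min_p\alpha_p$. Take $x(0)=\zeta$ and use only modes in $\mathcal P_0$. Let $z=\zeta^\top x$, write $x_k$ and $z_k$ for the values at $kT_s$, and define
$$H_{p,k}=\zeta^\top(A_px_k+B_pu_k)-\nu z_k,\qquad y_k=\max_{p\in\mathcal P_0}|H_{p,k}|.$$
By (18), $\sum_p\alpha_pH_{p,k}=0$. Hence some mode $p_k\in\mathcal P_0$ satisfies $H_{p_k,k}\ge\alpha y_k$.

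The span condition gives $\|u_k\|\le C(y_k+M)$. Thus $\|x(t)-x_k\|\le CT_s(y_k+M)$ on the $k$th interval. If $z_k\ge1$ and $c$ is small, then on that interval
$$\dot z\ge\nu z_k+H_{\sigma(t),k}-CT_s(y_k+M)\ge\frac\nu2+H_{\sigma(t),k}-\frac\alpha4y_k.$$
Without a switch, we therefore have
$$z_{k+1}-z_k\ge-2T_sy_k. \tag{19}$$
If we set the mode to $p_k$ at a phase $\varphi\in(0,\alpha/4]$, the mean of $H_{\sigma(t),k}$ is at least $(\alpha-2\varphi)y_k$. In that case,
$$z_{k+1}-z_k\ge T_s\Big(\frac\nu2+\frac\alpha4y_k\Big). \tag{20}$$

We again use rounds. Let $J=\lfloor\alpha/(4\delta)\rfloor$, and let $D$ be the increase of $z$ from the start of the round to the latest sampling time. In the first interval of a round, set the mode to $p_k$ at phase $\delta$. This gives $D\ge\nu T_s/2$. In its $i$th interval, where $2\le i\le J$, act as follows.

- If $T_sy_k\le D/4$, do not switch, and end the round after this interval. By (19), the round has increased $z$ by at least $D/2\ge\nu T_s/4$.
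- Otherwise, set the mode to $p_k$ at phase $i\delta$. By (20), this multiplies $D$ by at least $1+\alpha/16$.

The resulting signal has dwell time $(1+\delta)T_s$, and $z_k\ge1$ throughout. If a round had not ended after $J$ intervals, we would have
$$\frac{\nu T_s}{2}\Big(1+\frac\alpha{16}\Big)^{J-1}\le M\le\frac1{T_s}.$$
This is false for small $c$, because $J\ge\frac{\alpha}{4c}\log_2(1/T_s)-1$ and $T_s\le c$. So every round ends, and $z$ is unbounded. This contradicts $\|x\|\le M$. ∎

The upper and lower bounds combine as follows.

**Theorem 5.5.** *Let Assumption 2.1 hold. Fix $\lambda\in(0,\lambda_0)$ and a sufficiently large $M$, and put $\ell=\log_2(1/T_s)$. As $T_s\to0$,*
$$T_d^*(T_s)\le T_s+\frac{T_s}{\ell-O(1)}.$$
*If (18) also holds, then $T_d^*(T_s)-T_s$ lies between two positive multiples of $T_s/\ell$. For the plant (16),*
$$T_d^*(T_s)=T_s+\frac{T_s}{\ell+O(\log\ell)}.$$

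*Proof.* For the upper bound, apply Theorem 4.2 with $Q(x)=x$ and $n=\lfloor\log_2(c/T_s)\rfloor$. Theorem 5.4 gives the second assertion. For the third, take $n=\lceil\ell+2\log_2\ell+5\rceil$. Then $2^nT_s\ge32\ell^2\ge18n^2$ for large $\ell$, so Theorem 5.3(b) excludes the dwell time $T_s+T_s/(n(1+T_s))$. ∎

**Remark 5.6.** **(a)** Neither the total mismatch time nor the average dwell time has a plant-independent threshold. Given an integer $N\ge2$, replace the third mode of (16) by $\dot x=-x/(4N)$. Assumption 2.1 still holds. Use mode 3 except on the second half of every $N$th sampling interval, and there choose mode 1 or 2 so that $B_\sigma ux\ge0$. The mismatch occupies a fraction $1/(2N)$ of the time, and the average dwell time is $NT_s/2$. Yet under every sampled-data controller, $|x|$ grows by a factor of at least $e^{T_s/4}$ in every $N$ intervals.

**(b)** The number two in Theorem 4.3 cannot be lowered for a fixed memoryless quantized law. In (16), let $u_k=\kappa_{\sigma(kT_s)}(x(kT_s))$. Suppose that the $\kappa_p$ are locally bounded, independent of $T_s$, and constant on some interval $[a,b]$ with $0<a<b$. Alternate modes 1 and 2 at the times $2kT_s+T_s^2$. Over four sampling intervals spent in $[a,b]$, each of the two inputs acts for time $T_s+O(T_s^2)$ with each sign. So $x$ increases by at least $4aT_s-O(T_s^2)$. For fixed $M$ and small $T_s$, a trajectory that starts at $b$ and is bounded by $Mb$ has bounded speed and thus cannot reach $a$.

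## 6. Example

The example of [1] has
$$A_1=\frac16\begin{bmatrix}1&-2\\-3&2\end{bmatrix},\quad B_1=\frac16\begin{bmatrix}-4\\3\end{bmatrix},\quad A_2=\begin{bmatrix}1&-5\\1&2\end{bmatrix},\quad B_2=\begin{bmatrix}1\\-1\end{bmatrix}.$$
With the gains $K_1=[1.38\ \ {-1.86}]$ and $K_2=[-2.80\ \ 3.77]$ used there, the symmetric parts of $A_p+B_pK_p$ are
$$\frac16\begin{bmatrix}-4.52&3.29\\3.29&-3.58\end{bmatrix},\qquad\begin{bmatrix}-1.8&1.285\\1.285&-1.77\end{bmatrix}.$$
Both are negative definite, so Assumption 2.1 holds with the Euclidean norm.

For $\zeta=[0\ \ 1]^\top$, we have
$$\zeta^\top\big(\tfrac23A_1+\tfrac13A_2\big)=\tfrac89\zeta^\top,\qquad\zeta^\top B_1=\tfrac12,\qquad\zeta^\top B_2=-1.$$
Hence (18) holds, and Theorem 5.5 gives
$$T_d^*(T_s)=T_s+\Theta\Big(\frac{T_s}{\log(1/T_s)}\Big).$$

For small $T_s$, the weights $(\gamma_0,\gamma_1,\gamma_2)=(1,5,4)$ tolerate the dwell time $1.5T_s$. No controller with a fixed overshoot bound tolerates the dwell time $T_s$. The bound $84T_s$ in [1] was obtained for $T_s=0.025$ and a specific quantizer. Our statements are asymptotic, and we do not claim that those values meet the smallness conditions of Theorem 4.2.

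## 7. Concluding Remarks

For plants with a common control Lyapunov norm, fast sampling reduces the required dwell time to little more than one sampling period. In the worst case, the excess is asymptotically $T_s/\log_2(1/T_s)$, and a ratio of $1+1/n$ costs an input gain of $2^n$ up to polynomial factors. The argument relies on the time that each mode is guaranteed to last, which the total mismatch time does not record.

Two questions remain open here. One is the exact coefficient of the logarithmic term for a given linear plant. The other is whether $4^n$ in Theorem 4.4 can be replaced by $2^n$.

## Appendix A. Proofs for Section 4.2

### A.1 Proof of Theorem 4.3

Put $\chi=1-2/\rho$, $\Gamma=2L/\chi$, and $\varepsilon=\min\{\varepsilon_1/12,\chi/6\}$. Cut the time axis into intervals of constant mode with lengths in $[\rho T_s,2\rho T_s)$. The first interval may be shorter, but it contains no mismatch. In every other interval, the mismatch is confined to the first $T_s$ time units. So each interval $I=[t_0,t_1)$, with mode $p$, satisfies
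$$|I_p^+|-|I_p^-|\ge\chi|I|.$$

Let $x_0=x(t_0)$ and $x_*=x([t_0]^-)$. We have $\|u_k\|_\infty\le\Gamma(2\|x(kT_s)\|+\Delta)$. Applying (5) on the at most $2\rho+2$ sampling intervals that meet $I$ gives
$$\|x(t)-x_*\|\le CT_s(\|x_*\|+\Delta)\qquad([t_0]^-\le t\le t_1).$$
For small $T_s$, this implies $\|x(t)-x_0\|\le CT_s(\|x_0\|+\Delta)$ on the same range.

Suppose that $\|x_0\|>\Delta/\varepsilon$. For small $T_s$, the signal $q(t)=Q(x([t]^-))$ then satisfies $\|q(t)-x_0\|\le3\varepsilon\|x_0\|$ on $I$. With $g=\Gamma\|q\|$, we obtain
$$\beta_p(I,g)\ge\Gamma\|x_0\|(\chi-3\varepsilon)|I|\ge L\|x_0\|\,|I|.$$
This is (7), since the other modes do not occur in $I$. Condition (6) holds for small $T_s$, so Lemma 3.3 applies.

If instead $\|x_0\|\le\Delta/\varepsilon$, then $V(x(t_1))\le C\Delta$. Thus (13) holds on every interval, and (11) follows as in Theorem 4.2. ∎

### A.2 Proof of Theorem 4.4

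Write $a_p=\nabla\Phi^\top f_p$, $b_p=G_p^\top\nabla\Phi$, and $S=\{r\le\Phi\le R\}$. For each $p$, the open sets $\{a_p-L\|b_p\|_1<0\}$ increase with $L$ and cover $S$. By compactness, there are $L,\kappa>0$ such that
$$a_p-L\|b_p\|_1\le-2\kappa\quad\text{on }S\qquad(p\in\mathcal P). \tag{21}$$
The functions $f_p,G_p,a_p,b_p$ are bounded and Lipschitz on the set of points within distance one of $\{\Phi\le R\}$.

Consider an epoch $I=[t_0,t_1)$ that starts at $x_0$ with $\Phi(x_0)\le R$, and let $q=Q(x_0)$. By Lemma 4.1,
$$E:=\int_I(1+\|u\|)\,dt\le C2^nT_s.$$
For small $c$, the solution exists on $[t_0,t_1]$ and stays within distance $CE\le1$ of $x_0$. In particular, $\Phi$ rises by at most $C2^nT_s$ during the epoch.

Now let $x_0\in S$. We freeze $a_p$ and $b_p$ at $q$, use the balance inequality of Lemma 4.1, and then pass from $q$ to $x_0$ in order to apply (21). This gives
$$\begin{aligned}\Phi(x(t_1))-\Phi(x_0)&\le\sum_p\big(|I_p|\,a_p(q)-L\beta_p(I,\gamma)\|b_p(q)\|_1\big)+C(E+\Delta)E\\&\le-2\kappa|I|+C(E+\Delta)E.\end{aligned}$$
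Moreover,
$$(E+\Delta)E\le C(4^nT_s+2^n\Delta)T_s\le Cc|I|.$$
For small $c$, the epoch therefore decreases $\Phi$ by at least $\kappa|I|$.

Take $c$ so small that also $r+C2^nT_s\le R$ and $|I|\le1$. By induction, every epoch starts in $\{\Phi\le R\}$. Some epoch starts with $\Phi<r$ no later than $T=1+(R-r)/\kappa$, and all later epochs start with $\Phi\le r+C2^nT_s$. Adding the rise within one epoch completes the proof. ∎
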